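# Online Stochastic Shortest Path with Fading Memory: A Short Proof of the Expected Regret Bounds for Bandit Feedback and Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic loop-free Markov decision processes with adversarial losses in $[0,1]$, bandit feedback and a fixed unknown transition function. Let $X$ and $A$ be the state and action sets, $L$ the episode length and $T$ the number of episodes. Rosenberg and Mansour (2019) showed that efficient algorithms achieve expected regret $\tilde O(L|X|\sqrt{|A|T}/\beta)$ when every policy reaches every state with probability at least $\beta$, and $\tilde O(L^{3/2}|X||A|^{1/4}T^{3/4})$ in general.

We give a short, self-contained proof of both guarantees using a different algorithm, whose expected regret is $\tilde O(L|X|\sqrt{|A|T})$ with no reachability assumption. The algorithm remembers the last loss seen at each state-action pair and lets it fade geometrically. It never estimates a visit probability, and bandit feedback is handled by one identity summed in two ways. The same identity gives a model-free algorithm with expected regret at most $4L^2\sqrt{|X||A|T\ln|A|}$, whose analysis uses no concentration inequality.

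## 1 Introduction

In an adversarial Markov decision process (MDP) the dynamics are fixed, while the losses change from episode to episode. Under bandit feedback the learner sees only the losses on its own trajectory. The usual remedy is to divide each observed loss by the probability of observing it. When the transition function is unknown, so is this probability, and much of the work in existing proofs goes into finding a substitute for it and controlling the resulting bias.

Rosenberg and Mansour [1] obtained the first regret bounds in this setting. Their main result is that, for loop-free MDPs with losses in $[0,1]$, efficient algorithms achieve expected regret

- **(I)** $\tilde O(L|X|\sqrt{|A|T}/\beta)$, if every policy reaches every state with probability at least $\beta>0$;
- **(II)** $\tilde O(L^{3/2}|X||A|^{1/4}T^{3/4})$, for every transition function.

We prove that both bounds are attainable without dividing the observations by anything. Our learner treats the last loss it saw at a state-action pair as the current loss there. A pair with visit probability $q$ keeps each observation for about $1/q$ episodes, so the importance weight arises by itself. This could overcount if $q$ fell during the wait. However, exponential weights lowers $q$ by at most a known factor $\lambda$ per episode, so it suffices to multiply the stored number by $\lambda$ in every episode. Lemma 6.1 makes this precise in three displays.

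We use the lemma twice.

- *Fading-Loss* stores losses and estimates the transitions by counting. Its expected regret is $O\big(L|X|\sqrt{|A|T\ln(|X||A|T)}\big)$ (Theorem 6.2). This theorem alone gives (I) and (II). The only outside result in its proof is Hoeffding's inequality.
- *Fading-Value* stores the loss plus the value of the next state, and keeps no model. Its expected regret is at most $4L^2\sqrt{|X||A|T\ln|A|}$ (Theorem 6.4). This gives a still shorter proof of (II).

Both algorithms have closed-form updates, and neither uses $\beta$. They differ from the algorithms of [1], which we do not reanalyze. As in [1], our bounds hold in expectation.

Sections 2 and 3 set up the problem. Section 4 proves the standard bound for exponential weights in MDPs. Section 5 defines the algorithms and Section 6 analyzes them.

### 1.1 Related Work

**Proofs based on occupancy measures.** The algorithms of [1] run mirror descent over the occupancy measures allowed by a confidence set, following [2, 3]. Their analysis builds on that of [3], and (II) also needs a perturbation of the transition function.

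Jin et al. [4] were the first to obtain the rate of Theorem 6.2, and they proved it with high probability. They divide each loss by the largest plausible visit probability, and bound its distance from the true one using a Bernstein interval for every transition. Li and Tsuchiya [5] and Zhang [6] recently reached the minimax leading term $\tilde O(L\sqrt{|X||A|T})$. We do not recover these stronger guarantees. In return, our proof has no optimization over occupancy measures and no comparison of occupancy measures under different transition functions.

**Policy optimization.** Running an experts algorithm at each state is due to Even-Dar et al. [7]. The decomposition in Lemma 4.1 and the optimistic evaluation in Fading-Loss come from Cai et al. [8] and Shani et al. [9]. The confidence bound and the sum over visit counts are as in Jaksch et al. [10]. Luo et al. [11] obtained $\sqrt T$ regret for this approach under bandit feedback by adding dilated bonuses.

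**Closest ideas.** Replacing an unseen loss by the last observed one is the Counting Asleep Times method of Neu and Valko [12], where it corrects for availability probabilities that do not change over time. It is related to geometric resampling [13].

Kulkarni et al. [14] brought waiting times to adversarial MDPs, and corrected for the changing policy by rejection sampling. Li and Tsuchiya [5] deliver each loss gradually, with a weight that is updated through trajectory likelihood ratios.

Levy et al. [15] gave model-free algorithms with high-probability regret as small as $\tilde O(L^{3/2}\sqrt{|X||A|T})$. They pay for the multiplicative drift of the policy with a multiplicative discount, as we do. Their SN-PO algorithm uses nested blocks of episodes, a classification of states by visit frequency and log-barrier updates, and its bias is bounded by a coupling argument.

Our contribution is the observation that one fixed discount on the last observation is the only correction needed, together with its telescoping proof.

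## 2 Problem Formulation

The finite state set $X$ is partitioned into nonempty layers $X_0,\dots,X_L$, with $X_0=\{x_0\}$ and $X_L=\{x_L\}$. In particular $L<|X|$. We write $k(x)$ for the layer of $x$. The action set $A$ is finite, with $|A|\ge2$. A *pair* is an element of $(X\setminus\{x_L\})\times A$. For each pair, $P(\cdot|x,a)$ is a distribution on $X_{k(x)+1}$. The learner knows the layers, $A$ and $T$, but not $P$.

In episode $t$ the learner picks a policy $\pi_t$, which gives a distribution $\pi_t(\cdot|x)$ over actions at every nonterminal state. The adversary picks a loss $\ell_t(x,a)\in[0,1]$ for every pair. A trajectory $(x_0,a_0,\dots,a_{L-1},x_L)$ is then drawn with $a_k\sim\pi_t(\cdot|x_k)$ and $x_{k+1}\sim P(\cdot|x_k,a_k)$. The learner sees the trajectory and the losses $\ell_t(x_k,a_k)$ along it.

Let $J_t(\pi)$ be the expected sum of $\ell_t$ along a trajectory of $\pi$. The expected regret is
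$$R_T=\max_\pi\ \mathbb E\sum_{t=1}^T\big(J_t(\pi_t)-J_t(\pi)\big),$$
and it is always at most $LT$. For a loss sequence fixed in advance, this is the expected regret against the best policy in hindsight. Our bounds on $R_T$ also allow $\ell_t$ to depend on earlier episodes.

We write $\mathbb E_t$ for expectation given the first $t-1$ episodes and $\ell_1,\dots,\ell_t$.

## 3 Occupancy Measures

Occupancy measures appear only in the analysis. Let $q^\pi(x,a)$ be the probability that a trajectory of $\pi$ under $P$ contains the pair $(x,a)$, and let $q_t=q^{\pi_t}$. Inner products are sums over pairs, so $J_t(\pi)=\langle q^\pi,\ell_t\rangle$ and $\langle q^\pi,1\rangle=L$.

For $V:X\to\mathbb R$, let $(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x')$. We also view $V$ as a function on pairs that ignores the action. If $V(x_L)=0$, the differences $V(x_k)-V(x_{k+1})$ add up to $V(x_0)$ on every trajectory. Hence
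$$\langle q^\pi,\,V-PV\rangle=V(x_0)\qquad\text{for every }\pi.\tag{1}$$

## 4 Background: Exponential Weights at Every State

Both algorithms start from the uniform policy $\pi_1$. Before episode $t$ they have a table $Q_t$ on pairs with entries in $[0,L]$. Given a step size $\eta>0$, they set $V_t(x_L)=0$ and
$$V_t(x)=\sum_a\pi_t(a|x)Q_t(x,a),\qquad \pi_{t+1}(a|x)=\frac{\pi_t(a|x)\,e^{-\eta Q_t(x,a)}}{Z_t(x)},\tag{2}$$
where $Z_t(x)$ is the normalizing constant.

Since $Z_t(x)\le1$, we have $\pi_{t+1}(a|x)\ge e^{-\eta L}\pi_t(a|x)$. The probability of a trajectory is a product of $L$ action probabilities and of factors that do not depend on the policy. Summing over the trajectories through $(x,a)$ gives
$$q_{t+1}(x,a)\ge\lambda\,q_t(x,a),\qquad\text{where }\lambda=e^{-\eta L^2}.\tag{3}$$

The next lemma is standard [7–9].

**Lemma 4.1.** *If all $Q_t$ take values in $[0,L]$ and the policies follow (2), then for every policy $\pi$,*
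$$\sum_{t=1}^T\langle q_t-q^\pi,\ell_t\rangle\le\frac{L\ln|A|}{\eta}+\frac{\eta L^3T}{2}+\sum_{t=1}^T\langle q_t-q^\pi,\ \ell_t+PV_t-Q_t\rangle .$$

*Proof.* By (1) we have $\langle q_t-q^\pi,V_t-PV_t\rangle=0$, and by (2) we have $\langle q_t,Q_t-V_t\rangle=0$. Therefore
$$\langle q_t-q^\pi,\ell_t\rangle=\langle q_t-q^\pi,\ \ell_t+PV_t-Q_t\rangle+\langle q^\pi,\,V_t-Q_t\rangle .$$

It remains to sum the last term. The inequalities $\ln z\le z-1$ and $e^{-u}\le1-u+u^2/2$ for $u\ge0$ give $\ln Z_t(x)\le-\eta V_t(x)+\eta^2L^2/2$. So for every pair,
$$\ln|A|\ \ge\ \ln\frac{\pi_{T+1}(a|x)}{\pi_1(a|x)}\ \ge\ \eta\sum_{t=1}^T\big(V_t(x)-Q_t(x,a)\big)-\frac{\eta^2L^2T}{2}.$$
Multiply by $q^\pi(x,a)/\eta$ and sum over pairs. ∎

## 5 Our Algorithms

A *fading memory* is a table $M_t$ on pairs, with $M_1=0$. In episode $t$, each visited pair receives an observation $y_t(x,a)$, which overwrites its entry. The whole table is then multiplied by the factor $\lambda$ of (3):
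$$M_{t+1}(x,a)=\begin{cases}\lambda\,y_t(x,a)&\text{if episode $t$ visits }(x,a),\\ \lambda\,M_t(x,a)&\text{otherwise.}\end{cases}\tag{4}$$

For intuition, suppose a pair has constant visit probability $q$ and constant observation $y$. The mean of its entry then tends to $qy/(q+\gamma)$, where $\gamma=1/\lambda-1$. This is the mean of the implicit exploration estimator [16], obtained without knowing $q$.

### 5.1 Fading-Loss

Let $N_t(x,a)$ be the number of visits to $(x,a)$ before episode $t$. Let $\bar P_t(\cdot|x,a)$ be the empirical distribution of the successors seen on these visits, taken to be uniform on $X_{k(x)+1}$ if there were none. Define
$$\iota=2\ln(2|X||A|T),\qquad b_t(x,a)=L\sqrt{\frac{\iota\,|X_{k(x)+1}|}{N_t(x,a)+1}} .$$

> **Algorithm 1: Fading-Loss**, with $\eta=\sqrt{\ln|A|/(L|X||A|T)}$.
>
> For $t=1,\dots,T$:
> 1. Going backward through the layers, compute $Q_t=\max\{0,\ M_t+\bar P_tV_t-b_t\}$, and compute $V_t$ by (2).
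> 2. Play $\pi_t$, and set $y_t(x_k,a_k)=\ell_t(x_k,a_k)$ along the trajectory.
> 3. Update the policy by (2) and the memory by (4).

Here $0\le M_t\le1$, so backward induction on the layer gives $0\le Q_t(x,a)\le L-k(x)$. An episode takes $O(|X|^2|A|)$ operations.

### 5.2 Fading-Value

In the second algorithm the memory is the table $Q_t$ itself. Apart from the fading, its update is Expected Sarsa [17] with step size one.

> **Algorithm 2: Fading-Value**, with $\eta=\sqrt{\ln|A|/(L^2|X||A|T)}$.
>
> For $t=1,\dots,T$:
> 1. Set $Q_t=M_t$, and compute $V_t$ by (2).
> 2. Play $\pi_t$, and set $y_t(x_k,a_k)=\ell_t(x_k,a_k)+V_t(x_{k+1})$ along the trajectory.
> 3. Update the policy by (2) and the memory by (4).

By induction on $t$, both $Q_t(x,a)$ and $y_t(x,a)$ lie in $[0,L-k(x)]$. An episode takes $O(|X||A|)$ operations.

## 6 Regret Analysis

The following lemma shows that a fading memory can stand in for the quantity it observes, however that quantity changes over time.

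**Lemma 6.1.** *Suppose the policies follow (2) with all $Q_t$ in $[0,L]$, and $M_t$ follows (4) with observations in $[0,B]$. Let $m_t(x,a)=\mathbb E_t[\,y_t(x,a)\mid\text{episode $t$ visits }(x,a)\,]$, with an arbitrary value if the visit is impossible. Then for every policy $\pi$,*
$$\mathbb E\sum_{t=1}^T\langle q_t-q^\pi,\ m_t-M_t\rangle\le B|X||A|\,(1+\eta L^2T).$$

*Proof.* Fix a pair and omit it from the notation. If $q_1=0$, then no policy visits the pair, because $\pi_1$ is uniform, and the pair contributes nothing. Otherwise $q_t\ge\lambda^{t-1}q_1>0$ by (3), so all ratios below are bounded.

The entry is overwritten with probability $q_t$, so
$$q_t\,(m_t-M_t)=\mathbb E_t[M_{t+1}/\lambda]-M_t.\tag{5}$$

First sum (5) as it stands. Since $M_1=0$, $M_{t+1}/\lambda\le B$ and $1-\lambda\le\eta L^2$,
$$\mathbb E\sum_{t=1}^T q_t(m_t-M_t)=\mathbb E[M_{T+1}]+(1-\lambda)\sum_{t=1}^T\mathbb E[M_{t+1}/\lambda]\le B(1+\eta L^2T).\tag{6}$$

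Now divide (5) by $q_t$ before summing. Since $\lambda q_t\le q_{t+1}$ and $M_{t+1}\ge0$,
$$\mathbb E\sum_{t=1}^T(m_t-M_t)\ \ge\ \mathbb E\sum_{t=1}^T\Big(\frac{M_{t+1}}{q_{t+1}}-\frac{M_t}{q_t}\Big)=\mathbb E\Big[\frac{M_{T+1}}{q_{T+1}}\Big]\ \ge\ 0.\tag{7}$$

Subtract $q^\pi$ times (7) from (6), and sum over pairs. ∎

### 6.1 Fading-Loss

**Theorem 6.2.** *In the setting of Section 2, for every transition function, Fading-Loss satisfies*
$$R_T\le9L|X|\sqrt{\iota|A|T},\qquad\text{where }\iota=2\ln(2|X||A|T).$$

*Proof.* Let $W=L|X|\sqrt{\iota|A|T}$. We may assume $T\ge|A|$, since otherwise $R_T\le LT\le W$. Split the error in Lemma 4.1 as
$$\ell_t+PV_t-Q_t=(\ell_t-M_t)+D_t,\qquad D_t=M_t+PV_t-Q_t .$$
Lemma 6.1 handles the first part, with $m_t=\ell_t$ and $B=1$. For $D_t$ we use the usual optimism argument.

Draw in advance, for each pair, $T$ independent successors to be used on its successive visits. Fix a pair and $1\le n\le T$, and put $w=|X_{k(x)+1}|$. By Hoeffding's inequality, the frequency of a given subset of $X_{k(x)+1}$ among the first $n$ successors exceeds its probability by more than $\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$.

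Take $\varepsilon=\sqrt{\iota w/(n+1)}$. A union bound over the $2^w$ subsets shows that the empirical distribution is within $\varepsilon$ of $P(\cdot|x,a)$ in total variation, except with probability $(2e^{-\iota})^w\le2e^{-\iota}$. For $n=0$ this holds because $\varepsilon\ge1$. We now take a union bound over pairs and $n$, and recall that $0\le V_t\le L$. Except with probability $1/(2|X||A|T)$,
$$|\bar P_tV_t-PV_t|\le b_t\quad\text{for all $t$ and all pairs.}$$

On this event the definition of $Q_t$ gives $0\le D_t\le2b_t$, and hence $\langle q_t-q^\pi,D_t\rangle\le2\langle q_t,b_t\rangle$. Outside it we still have $|D_t|\le L$, so the exceptional event adds at most $2L^2T/(2|X||A|T)\le L$ to the expected sum.

Since $b_t$ is fixed before episode $t$, the quantity $\langle q_t,b_t\rangle$ is the conditional mean of the sum of $b_t$ along that episode. Therefore
$$\mathbb E\sum_{t=1}^T\langle q_t,b_t\rangle=\mathbb E\sum_{x,a}\ \sum_{n=1}^{N_{T+1}(x,a)}L\sqrt{\frac{\iota|X_{k(x)+1}|}{n}}\ \le\ 2L\sum_{k=0}^{L-1}\sqrt{\iota|X_{k+1}||X_k||A|T}\ \le\ 2W .$$
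The first inequality uses $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and Cauchy–Schwarz, as the counts in each layer add up to $T$. The second uses $\sqrt{uv}\le(u+v)/2$.

Combining these estimates with Lemmas 4.1 and 6.1,
$$R_T\le\frac{L\ln|A|}{\eta}+\frac{\eta L^3T}{2}+\eta L^2|X||A|T+|X||A|+L+4W .$$
By the choice of $\eta$, each of the first three terms is at most $L^{3/2}\sqrt{|X||A|T\ln|A|}\le W$. Each of the next two is also at most $W$, since $T\ge|A|$. ∎

**Corollary 6.3 (the bounds of [1]).** *In the setting of Section 2, Fading-Loss achieves (II) for every transition function, and it achieves (I) under the reachability assumption of (I).*

*Proof.* Bound (I) follows from $\beta\le1$. For (II), $R_T$ is at most the geometric mean of $LT$ and the bound of Theorem 6.2:
$$R_T\le3L|X|^{1/2}(\iota|A|)^{1/4}\,T^{3/4}.\qquad∎$$

### 6.2 Fading-Value

For the second algorithm, Lemma 6.1 accounts for the unknown transitions as well as the unseen losses.

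**Theorem 6.4.** *In the setting of Section 2, for every transition function, Fading-Value satisfies*
$$R_T\le4L^2\sqrt{|X||A|T\ln|A|}.$$

*Proof.* Here $M_t=Q_t$, $m_t=\ell_t+PV_t$ and $B=L$. The last sum in Lemma 4.1 is thus exactly the sum in Lemma 6.1, and
$$R_T\le\frac{L\ln|A|}{\eta}+\frac{\eta L^3T}{2}+\eta L^3|X||A|T+L|X||A| .$$

Let $W=L^2\sqrt{|X||A|T\ln|A|}$. By the choice of $\eta$, the first three terms add up to at most $2.5W$. If $T\ge|X||A|$, the last term is at most $L\sqrt{|X||A|T}\le1.5W$. Otherwise $R_T\le LT\le L\sqrt{|X||A|T}\le1.5W$. ∎

Taking the geometric mean with $LT$ gives $R_T\le2L^{3/2}(|X||A|\ln|A|)^{1/4}T^{3/4}$. So (II) follows from Lemmas 4.1 and 6.1 with no further probabilistic argument. Theorem 6.4 also gives (I) whenever $\beta\le\sqrt{|X|}/L$.

## 7 Conclusions and Future Work

Exponential weights cannot lower a visit probability quickly. For this reason the last observation, faded at the matching rate, can replace an importance-weighted estimate. This gives both expected regret guarantees of [1] by an elementary argument. It also gives the optimal dependence on $|X|$ and $T$ without a transition model.

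Up to logarithmic factors, the bound of Theorem 6.4 is a factor $L$ above the minimax rate attained in [5, 6]. One loss occurs in (3), which charges the worst possible change of policy at every layer. We leave open whether an equally short argument can reach the minimax rate.

## References

[1] A. Rosenberg and Y. Mansour. Online stochastic shortest path with bandit feedback and unknown transition function. *NeurIPS*, 2019.

[2] A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

[3] A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.

[4] C. Jin, T. Jin, H. Luo, S. Sra and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020. arXiv:1912.01192.

[5] M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

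[6] M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

[7] E. Even-Dar, S. M. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

[8] Q. Cai, Z. Yang, C. Jin and Z. Wang. Provably efficient exploration in policy optimization. *ICML*, 2020.

[9] L. Shani, Y. Efroni, A. Rosenberg and S. Mannor. Optimistic policy optimization with bandit feedback. *ICML*, 2020.

[10] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

[11] H. Luo, C.-Y. Wei and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021.

[12] G. Neu and M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. *NeurIPS*, 2014. arXiv:2604.25269.

[13] G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *JMLR*, 2016.

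[14] A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.

[15] O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

[16] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

[17] H. van Seijen, H. van Hasselt, S. Whiteson and M. Wiering. A theoretical and empirical analysis of Expected Sarsa. *IEEE ADPRL*, 2009.
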